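\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}
\allowdisplaybreaks

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textit{#1}:}\ }
\newcommand{\done}{\hfill{\small$\blacksquare$}}

\title{On the Exponential Regulation of Accessible Analytic Systems via Smooth Output Feedback, without Detectability at the Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equilibrium may be impossible to tell from its neighbors while the plant is at rest. Maghenem, Pasillas-L\'epine, Lor\'ia and Aguado-Rojas drove one such planar plant to its target with a hybrid controller, and asked about general plants and smooth controllers. We treat both questions for real-analytic plants that satisfy the accessibility rank condition at the target. A compact neighborhood of the target can be regulated exponentially by a $C^\infty$, time-invariant, finite-dimensional output feedback with bounded state if and only if it can be regulated exponentially in open loop, by inputs that have bounded derivatives, depend continuously on the initial state, and coincide for states that no input distinguishes. The supremum of the achievable rates is the same. In particular, every locally null-controllable and locally observable analytic plant is regulated locally, at any prescribed rate, with three controller states, even if its linearization has unstable hidden modes. Regulation means convergence from an open set of initial controller states, with an exact model and no noise. It is weaker than Lyapunov asymptotic stability, which is unattainable in general. When the linearization is not stabilizable or not detectable, we also show that the state of such a regulator almost never converges.
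\end{abstract}

\section{Introduction}

``The system tends to be less observable as it approaches the target'' \cite{BGSS}. This difficulty puts many output-feedback problems beyond the reach of the available separation principles. The one in \cite{TP} requires observability for all inputs. The hybrid design of \cite{ABGSS} requires it for the null input. The periodic feedback of \cite{Coron94} requires that null input and null output occur only at the target. The sampled-data design of \cite{ST} needs just one informative input, but it reaches only a neighborhood of the target. The general conditions of \cite{Sontag81} concern abstract regulators, which need not be smooth differential equations.

The difficulty is extreme for the antilock-braking model
\begin{equation}\label{abs}
\dot z_1=-az_1z_2+u,\qquad \dot z_2=(cz_2+d)z_1,\qquad y=z_1,
\end{equation}
with $a,c,d>0$ and $z_2>-d/c$. For $u=0$, every point $(0,z_2)$ is an equilibrium with null output. A controller trajectory compatible with $z\equiv0$ is therefore compatible with $z\equiv(0,z_2)$, and no closed-loop invariant subset of $\{z=0\}$ attracts a neighborhood. Nevertheless, Maghenem {\it et al.} \cite{MPLA} obtain $z\to0$ with a suitably initialized hybrid controller that excites the plant less and less. They leave two questions open: how far this extends beyond \eqref{abs}, and whether the controller can be smooth.\footnote{The arXiv record of \cite{MPLA} also carries a title that mentions smooth control. No priority is claimed here for mere convergence of \eqref{abs} under a smooth controller. Also, the question in \cite{MPLA} refers to observer-based control. Our controller has no full-state observer: it estimates one coordinate of the tracking error at a time.}

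We study these questions for plants and controllers of the form
\begin{align}
\dot x&=f(x,u), & y&=h(x), & x&\in\R^n,\ u\in\R^{n_u},\ y\in\R^{n_y},\label{plant}\\
\dot w&=g(w,y), & u&=\kappa(w,y), & w&\in\R^{n_w}.\label{ctrl}
\end{align}
Throughout, $f$ and $h$ are real analytic, $f(0,0)=0$, $h(0)=0$, and $h\not\equiv0$. The maps $g$ and $\kappa$ are smooth, that is, $C^\infty$, and $n_w$ is the \emph{order} of the controller. Some restriction on the controller's initial state is unavoidable for \eqref{abs}, but we do not let the design rely on an exact initial value.

\begin{definition}\label{def}
The controller \eqref{ctrl} \emph{regulates} $K\subset\R^n$ \emph{at rate} $\alpha>0$ if there exist a nonempty open set $W\subset\R^{n_w}$ and $M>0$ such that every closed-loop solution starting in $K\times W$ satisfies
\[
|x(t)|+|u(t)|\le Me^{-\alpha t},\qquad |w(t)|\le M\qquad\forall t\ge0 .
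\]
\end{definition}

Our main contribution is a necessary and sufficient condition for exponential regulation in this sense, for plants that satisfy the accessibility rank condition at the origin. The condition involves open-loop inputs only. Neither detectability for the null input, nor detectability or stabilizability of the linearization, nor Brockett's condition \cite{Brockett} is needed. This does not contradict the known obstructions, which concern Lyapunov asymptotic stability. For the same reason, our results do not subsume the stability statements of \cite{BGSS,TP,ABGSS,Coron94}, which hold under more restrictive observability hypotheses. To our knowledge, smooth exponential regulation with bounded controller state is new even for \eqref{abs}.

Several ingredients have precedents. Tracking a vanishing reference through successive cycles is the idea of \cite{MPLA}; see \cite{OG} for vanishing excitation in identification. Linearizing along a nonsingular trajectory is the return method \cite{Coron92,Sontag92}. Exponentially vanishing signals have been compensated by exponentially \emph{growing} gains, for nonholonomic systems \cite{TL} and in extremum seeking \cite{YDK}. Definition \ref{def} excludes such gains, because the closed loop evolves in a compact set on which it is smooth. We replace them with a scalar state that is alternately stable and unstable over geometrically growing intervals. This makes constructive use of the sensitivity of irregular linear systems to exponentially small perturbations, known since Perron---see \cite{LK,Izobov}. The other key step is to build the reference backward from infinite time, which removes the need for quantitative controllability hypotheses.

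\section{Vanishing-reference design}\label{sec:ref}

Let $(A,B,C)$ be the linearization of \eqref{plant} at the origin, and let $f_\mu:=f(\cdot,\mu)$.

\begin{assumption}\label{acc}
The Lie algebra generated by $\{f_\mu:\mu\in\R^{n_u}\}$ has rank $n$ at the origin.
\end{assumption}

Let $\cO$ be the set of functions $L_{f_{\mu_1}}\cdots L_{f_{\mu_l}}h_i$, with $l\ge0$. We write $x\sim x'$ if all of them take equal values at $x$ and $x'$. The subspace
\[
\cN:=\bigcap_{\varphi\in\cO}\ker d\varphi(0)
\]
is $A$-invariant, and it may be much smaller than the unobservable subspace of $(C,A)$. Let $\lambda_\cN$ be the largest real part of an eigenvalue of $A|_\cN$, with $\lambda_\cN:=-\infty$ if $\cN=\{0\}$. We use two classical facts on analytic systems---see \cite{HK}.
\begin{itemize}
\item[(F1)] $x\sim x'$ if and only if every piecewise-continuous input produces the same output from both states, as long as both solutions exist. In particular, a common input preserves the relation $\sim$.
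\item[(F2)] Under Assumption \ref{acc}, $d\cO$ has constant rank $r=n-\dim\cN$ near the origin. Hence there are analytic coordinates $(x_a,x_b)\in\R^r\times\R^{n-r}$, on a box centered at the origin, in which
\begin{equation}\label{dec}
\dot x_a=f_a(x_a,u),\qquad y=h_a(x_a),\qquad \dot x_b=f_b(x_a,x_b,u).
\end{equation}
The components of $x_a$ belong to $\cO$ up to additive constants, and every element of $\cO$ depends on $x_a$ only.
\end{itemize}
Here $r\ge1$, since $h\not\equiv0$. The matrix $A_b:=\partial f_b/\partial x_b(0)$ is similar to $A|_\cN$. For the $x_a$-subsystem, both the Lie algebra and $d\cO$ have full rank at the origin.

An \emph{$\alpha$-motion} is a solution $(x,u)$ of \eqref{plant} on $[0,\infty)$ such that $u$ is smooth, each of its derivatives is bounded, and $|x(t)|+|u(t)|=O(e^{-\alpha t})$. Each derivative of $u$ and of $h(x)$ then decays exponentially, by the interpolation inequality $\|v\|_{C^l}\le c_l\|v\|_{C^0}^{1/2}\|v\|_{C^{2l}}^{1/2}$ on unit intervals.

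To measure excitation, fix $\tau>0$ and a smooth weight $\varrho\ge0$ supported in $[0,\tau]$. Given a solution of the $x_a$-subsystem on $I=[t_o,t_o+\tau]$, let $A_a(t)$, $B_a(t)$, $C_a(t)$ be the linearization along it, and let $\Phi(t)$ be the fundamental matrix of $A_a(t)$ that equals the identity at $t_o$. Define
\begin{equation}\label{gram}
\begin{aligned}
G_o&:=\int_I\varrho(t-t_o)\,\Phi^\top C_a^\top C_a\Phi\,dt,\\
G_c&:=\int_I\varrho(t-t_o)\,\Phi^{-1}B_aB_a^\top\Phi^{-\top}dt,\qquad D(I):=\det G_o\det G_c .
\end{aligned}
\end{equation}

\begin{lemma}\label{probe}
Let Assumption \ref{acc} hold. There exist $\tau$, $\varrho$, and an input $v\in C_c^\infty(0,\tau)$ such that, along the solution with input $\epsilon v$ and $x_a(0)=0$, $D([0,\tau])$ is analytic in $\epsilon$ near zero and not identically zero. The same statement holds with $x_a(\tau)=0$ in place of $x_a(0)=0$.
\end{lemma}

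The controller tracks a reference $(x^*,u^*)$ with the following property, which allows the excitation to vanish exponentially fast.

\begin{assumption}\label{fade}
The pair $(x^*,u^*)$ is an $\alpha$-motion that is zero near $t=0$. There exist $\tau$, $\varrho$, and $\gamma>0$ such that, along it, $D(I_j)\ge e^{-\gamma j}$ for all large $j$, where $I_j:=[j\tau,(j+1)\tau]$.
\end{assumption}

This is not a further restriction on the plants of interest, as the next lemma shows. All lemmas are proved in the Appendix.

\begin{lemma}\label{ref}
Let Assumption \ref{acc} hold and let $\alpha>0$.
\begin{itemize}
\item[(i)] If the initial states of $\alpha$-motions are dense in a neighborhood of the origin, some $\alpha$-motion satisfies Assumption \ref{fade}.
\item[(ii)] If $(A,B)$ is controllable, some $\alpha$-motion satisfies Assumption \ref{fade} and passes through the origin at arbitrarily large times.
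\end{itemize}
\end{lemma}

\section{Amplifier-based Smooth Control Algorithm}\label{sec:algo}

Let Assumptions \ref{acc} and \ref{fade} hold. Extend the reference by zero for $t<0$, and set
\[
y^*:=h(x^*),\qquad q:=(3/2)^{1/r},\qquad \omega:=2\pi/\ln q .
\]
The controller consists of a planar clock and a scalar amplifier.

\step{Clock}
Let $S:\R\to(0,\infty)$ be a decreasing diffeomorphism with $S(t)=1/t$ for $t\ge1$. The clock's state is $(1+s)(\cos\theta,\sin\theta)\in\R^2$, and
\begin{equation}\label{clock}
\dot s=S'(S^{-1}(s)),\qquad \dot\theta=\omega s .
\end{equation}
The first equation reads $\dot s=-s^2$ for $0<s\le1$, and we keep this formula for $s\le0$. We only use solutions with $s>0$. For them, the \emph{clock reading} $t:=S^{-1}(s)$ differs from physical time by a constant, and we use it as the time variable. For $t\ge1$ we have $\theta=\omega\ln t+\phi$, where the constant $\phi$ depends on the initial state.

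\step{$i$th cycle}
From now on, $\Phi$ is one fixed fundamental matrix of $A_a(t)$ along the reference, defined for large $t$. Let $H_{o,j}$ and $H_{c,j}$ be the integrals \eqref{gram} over $I_j$ computed with this $\Phi$. They are congruent to $G_o$ and $G_c$ through $\Phi(j\tau)^{\pm1}$.

The $i$th cycle is the interval $[q^i,q^{i+1}]$. For each large $i$, it contains a \emph{measurement window} $I_j$ and an \emph{actuation window} $I_{j'}$ such that
\[
\big|\omega\ln t-2\pi i-\tfrac\pi2\big|\le\tfrac\pi{12}\ \text{ on } I_j,\qquad
\big|\omega\ln t-2\pi i-\tfrac{3\pi}2\big|\le\tfrac\pi{12}\ \text{ on } I_{j'} .
\]
Choose one of each. Let $\mathbf e_i$ be the canonical basis vector of $\R^r$ whose index is congruent to $i$ modulo $r$. Define
\begin{align*}
\ell(t)&:=\varrho(t-j\tau)\,C_a\Phi H_{o,j}^{-1}\mathbf e_i &&\text{on } I_j,\\
k(t)&:=-\varrho(t-j'\tau)\,B_a^\top\Phi^{-\top}H_{c,j'}^{-1}\mathbf e_i &&\text{on } I_{j'},
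\end{align*}
and let $\ell$ and $k$ vanish outside their respective windows. They are smooth, and
\begin{equation}\label{dual}
\int_{I_j}\ell^\top C_a\Phi\,dt=\mathbf e_i^\top,\qquad \int_{I_{j'}}\Phi^{-1}B_ak\,dt=-\mathbf e_i .
\end{equation}
Thus, in the linear approximation, each cycle measures one coordinate of the error and later cancels it.

The matrices $A_a$, $B_a$, $C_a$ and each of their derivatives are bounded. So are $G_o$ and $G_c$, whose inverses are therefore $O(e^{\gamma j})$. Hence there is a single $\Gamma>0$ such that
\begin{equation}\label{growth}
\ell,\ k,\ \Phi,\ \Phi^{-1},\text{ and each of their derivatives are } O(e^{\Gamma t}).
\end{equation}

\step{Amplifier}
The gains $\ell$ and $k$ may be unbounded, but they are used at widely separated times. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. With $\sigma:=4\Gamma$ and a constant $\sigma_e>0$, we set
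\begin{subequations}\label{amp}
\begin{align}
\dot\xi={}&-\big[\sigma\sin\theta+\sigma\omega\cos\theta+\sigma_e\chi(\cos\theta)\big]\xi\nonumber\\
&+\chi(\sin\theta)\,e^{-\sigma t\sin\theta}\,\ell(t)^\top\big(y-y^*(t)\big),\\
u={}&u^*(t)+\chi(-\sin\theta)\,e^{\sigma t\sin\theta}\,k(t)\,\xi ,
\end{align}
\end{subequations}
where $t=S^{-1}(s)$. The state $\xi$ records a very weak signal and amplifies it between the two windows. The term in $\sigma_e$ erases it between cycles.

Equations \eqref{clock} and \eqref{amp} define a smooth time-invariant controller of order three. Indeed, each exponential in \eqref{amp} is at most $e^{-2\Gamma t}$ on the support of the factors that accompany it. By \eqref{growth}, every coefficient that involves $t$ decays exponentially as $t\to\infty$, uniformly in $\theta$, and so does each of its partial derivatives. Since $\partial_s=-t^2\partial_t$ for $t\ge1$, these coefficients extend smoothly by zero to $s\le0$. Finally, we multiply all right-hand sides by a smooth cutoff equal to $0$ for $s\le-1/2$ and to $1$ for $s\ge0$, which removes the singularity of polar coordinates.

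Let $w^*(t)$, $t\in\R$, be the controller trajectory with $s=S(t)$, $\phi=0$, and $\xi=0$. Then $(x^*,w^*)$ is a closed-loop solution.

\begin{lemma}\label{track}
Let Assumptions \ref{acc} and \ref{fade} hold and let $\lambda_\cN<-\alpha$. There exists $\sigma_e$ with the following property. For each $t_o\in\R$ and $\varepsilon>0$, the closed-loop solutions that start in some neighborhood of $(x^*(t_o),w^*(t_o))$ are complete and uniformly bounded, and they satisfy
\[
|x(t)-x^*(t)|+|u(t)-u^*(t)|+|\xi(t)|\le\varepsilon e^{-\alpha t},
\]
where $t$ is the clock reading.
\end{lemma}

\begin{remark}
The controller's state approaches the circle of equilibria $\{s=\xi=0\}$ and its velocity tends to zero, yet it turns forever. Theorem \ref{settle} shows that this failure to converge cannot be avoided in general.
\end{remark}

\section{Main Statements}\label{sec:main}

\begin{theorem}\label{local}
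Consider the analytic plant \eqref{plant} under Assumption \ref{acc}, and let $\alpha>0$.
\begin{itemize}
\item[(i)] If the initial states of $\alpha$-motions are dense in a neighborhood of the origin and $\lambda_\cN<-\alpha$, then a controller of order three regulates a neighborhood of the origin at rate $\alpha$.
\item[(ii)] Conversely, if a controller of any order does so, then every state near the origin is the initial state of an $\alpha$-motion, and $\lambda_\cN\le-\alpha$.
\item[(iii)] If, in (i), $(A,B)$ is controllable, the controller may be chosen so that the following also holds. For each $\varepsilon>0$ there exist $\delta>0$ and a nonempty open set $W_\varepsilon$ such that $|x(0)|<\delta$ and $w(0)\in W_\varepsilon$ imply $|x(t)|+|u(t)|\le\varepsilon e^{-\alpha t}$ for all $t\ge0$. \hfill{\small$\square$}
\end{itemize}
\end{theorem}

Item (iii) is the counterpart of the overshoot bound in \cite[Theorem 1(ii)]{MPLA}: if the state is known to be small, the same controller may be started at a late cycle. Item (i) gives a nonlinear analogue of the classical fact that controllability and observability allow any rate of convergence.

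\begin{corollary}\label{kalman}
Suppose that every state of the analytic plant \eqref{plant} near the origin can be steered to the origin in finite time by a piecewise-continuous input. Suppose also that $x\not\sim0$ for all small $x\ne0$. Then, for every $\alpha>0$, a controller of order three regulates a neighborhood of the origin at rate $\alpha$. \hfill{\small$\square$}
\end{corollary}

For large sets of initial states, we say that $K$ is \emph{open-loop regulable at rate} $\alpha$ if there are $\alpha$-motions $(x_\eta,u_\eta)$ with $x_\eta(0)=\eta$, for $\eta\in K$, such that
\begin{itemize}
\item[(a)] $|x_\eta(t)|+|u_\eta(t)|\le Me^{-\alpha t}$, with $M$ independent of $\eta$;
\item[(b)] $(\eta,t)\mapsto u_\eta(t)$ is continuous;
\item[(c)] $u_\eta=u_{\eta'}$ whenever $\eta\sim\eta'$.
\end{itemize}
Condition (c) is akin to the necessary condition \cite[Condition 2.6]{BGSS}. It is void if any two distinct states are distinguished by some input.

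\begin{theorem}\label{large}
Consider the analytic plant \eqref{plant} under Assumption \ref{acc}. Let $K$ be a compact neighborhood of the origin and let $\alpha>0$.
\begin{itemize}
\item[(i)] If a controller regulates $K$ at rate $\alpha$, then $K$ is open-loop regulable at rate $\alpha$.
\item[(ii)] If $K$ is open-loop regulable at rate $\alpha$, then $\lambda_\cN\le-\alpha$ and, for each $\alpha'\in(0,\alpha)$, a controller of order $2n+4$ regulates $K$ at rate $\alpha'$. One may take $\alpha'=\alpha$ if $\cN=\{0\}$. If $(A,B)$ is controllable, the controller may be chosen to satisfy Theorem \ref{local}(iii) at rate $\alpha'$. \hfill{\small$\square$}
\end{itemize}
\end{theorem}

Thus only the modes in $\cN$ limit the rate on the side of estimation. The last statement shows that the hidden modes of the linearization become obstructions again if the controller is required to settle.

\begin{theorem}\label{settle}
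Suppose that $(A,B)$ is not stabilizable or that $(C,A)$ is not detectable. Let $T>0$ and consider any smooth finite-dimensional output feedback, time-invariant or $T$-periodic. The initial conditions for which $w$ is bounded, the sequence $w(jT)$ converges, and $(x,u)$ tends to zero exponentially form a set of Lebesgue measure zero. \hfill{\small$\square$}
\end{theorem}

\subsection*{Proof of Theorems \ref{local} and \ref{large}}

\step{Necessity of open-loop regulability}
Suppose that $K$ is regulated at rate $\alpha$. Fix $w_o\in W$ and let $(x_\eta,u_\eta)$ be generated by the closed loop from $(\eta,w_o)$. Each derivative of $u_\eta$ is a smooth function of the bounded closed-loop state. So these are $\alpha$-motions, and (a) and (b) hold. If $\eta\sim\eta'$, then by (F1) the response to $u_\eta$ from $\eta'$, together with the same $w(\cdot)$, solves the closed-loop equations. Uniqueness gives (c). This proves Theorem \ref{large}(i).

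\step{Necessity of the spectral condition}
Let $K$ be open-loop regulable at rate $\alpha$ and suppose that $\lambda_\cN>-\alpha$. Choose $\alpha_1\in(-\lambda_\cN,\alpha)$ so that $A_1:=A_b+\alpha_1I$ has no eigenvalue on the imaginary axis. It has one with positive real part. Lyapunov equations on its stable and unstable subspaces give a symmetric $P$, with a positive eigenvalue, such that $A_1^\top P+PA_1>0$.

All small states $(0,x_b)$ are equivalent to $0$, so by (c) they receive the same input. By (a), their solutions lie in an arbitrarily small box for $t\ge T$, if $T$ is large. By (F1) and (F2), they share the same $x_a$ there. The map $x_b(0)\mapsto x_b(T)$ is then continuous and injective, so its image is open. Hence two of these solutions have a difference $\tilde x_b$ with $\tilde x_b(T)^\top P\tilde x_b(T)>0$. For $t\ge T$ we have $\dot{\tilde x}_b=(A_b+\Delta(t))\tilde x_b$, where $\sup|\Delta|\to0$ as $T\to\infty$, uniformly in the pair. For large $T$, the function $e^{2\alpha_1t}\tilde x_b^\top P\tilde x_b$ is thus positive and nondecreasing. By (a) it tends to zero, a contradiction. With the previous step, this also proves Theorem \ref{local}(ii).

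\step{Local sufficiency}
Theorem \ref{local}(i) follows from Lemma \ref{ref}(i) and Lemma \ref{track} with $t_o=0$, since $x^*(0)=0$. For item (iii), use the reference of Lemma \ref{ref}(ii), with $|x^*|+|u^*|\le M^*e^{-\alpha t}$. Apply Lemma \ref{track} with $\varepsilon=1$ at a time $t_o$ where $x^*(t_o)=0$. For initial clock readings above $t_o-1$, the bound in physical time is $(M^*+1)e^{-\alpha(t_o-1)}e^{-\alpha t}$, and $t_o$ may be taken arbitrarily large.

\step{Sufficiency on $K$}
Let $K$ be open-loop regulable at rate $\alpha$. We have shown that $\lambda_\cN<-\alpha'$, so the local controller exists at rate $\alpha'$. Let it regulate $\{|x|<\delta\}$ from a neighborhood of $w^*(0)$. At negative clock readings it applies $u=0$ and ignores $y$. We place an initialization step there.

Choose $T>0$ with $Me^{-\alpha T}<\delta/2$. By Gronwall's inequality, there is $\varepsilon>0$ with the following property, for all $\eta\in K$. If a solution starts within $\varepsilon$ of $\eta$, and its input is bounded by $M$ and is within $2\varepsilon$ of $u_\eta$ in $L^1(0,T)$, then $|x(T)|<\delta$. By (b) and (c), the set
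\[
Z:=\{(\eta,\eta')\in K\times K:\|u_\eta-u_{\eta'}\|_{L^1(0,T)}\ge\varepsilon\}
\]
is compact and contains no equivalent pair. We use the following variant of Sussmann's universal-input theorem \cite{Sussmann}.

\begin{lemma}\label{univ}
Let $Z\subset K\times K$ be compact and contain no equivalent pair. There is a ball $U$ such that, for each small $\tau_1>0$, there exist $v_1\in C_c^\infty((0,\tau_1);U)$ and $\Lambda\in C_c^\infty((0,\tau_1);\R^{(2n+1)\times n_y})$ for which
\[
\Sigma(\eta):=\int_0^{\tau_1}\Lambda(t)\,y(t;\eta,v_1)\,dt
\]
satisfies $\Sigma(\eta)\ne\Sigma(\eta')$ on $Z$. Here $y(\cdot\,;\eta,v_1)$ is the output from $\eta$ under $v_1$.
\end{lemma}

Take $\tau_1$ so small that $U$-valued inputs move the states of $K$ by less than $\varepsilon$ in that time. Let $\rho>0$ be a lower bound for $|\Sigma(\eta)-\Sigma(\eta')|$ on $Z$. Choose finitely many $\eta_i\in K$ and smooth functions $\psi_i\ge0$, supported in the open balls of radius $\rho$ around $\Sigma(\eta_i)$, that sum to one on $\Sigma(K)$. If $\psi_i(\Sigma(\eta))\neq0$, then $(\eta,\eta_i)\notin Z$. Therefore
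\[
\Big\|\sum_i\psi_i(\Sigma(\eta))\,u_{\eta_i}-u_\eta\Big\|_{L^1(0,T)}<\varepsilon\qquad\forall\eta\in K .
\]
Let $\psi\in C_c^\infty((-T,0);[0,1])$ satisfy $M\int_{-T}^0(1-\psi)<\varepsilon$, and set $t_s:=-T-\tau_1$. Add to the controller a state $\varsigma\in\R^{2n+1}$ with $\dot\varsigma=\Lambda(t-t_s)y$, and add to its output the term
\[
v_1(t-t_s)+\psi(t)\sum_i\psi_i(\varsigma)\,u_{\eta_i}(t+T).
\]
These additions are smooth, and they vanish when the clock reading $t$ is outside a compact subset of $(t_s,0)$. From $(\eta,w^*(t_s),0)$, with $\eta\in K$, the closed loop reaches $\{|x|<\delta\}\times\{w^*(0)\}\times\Sigma(K)$ at $t=0$. By compactness of $K$ and continuous dependence, all controller states near $(w^*(t_s),0)$ also lead to the domain of the local controller. From then on $\varsigma$ is constant and has no effect. The controller is unchanged at positive clock readings, so the property in Theorem \ref{local}(iii) is preserved. \done

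\subsection*{Proof of Corollary \ref{kalman}}

By Nagano's theorem \cite{Nagano}, $\R^n$ is partitioned into connected immersed submanifolds whose tangent spaces are the values of the Lie algebra. Solutions do not leave them. The one through the origin contains a neighborhood of it, so Assumption \ref{acc} holds. Since $(0,x_b)\sim0$ in (F2), we have $\cN=\{0\}$. Finally, approximate a steering input in $L^1$ by uniformly bounded $C_c^\infty$ inputs, solve \eqref{plant} backward from the origin, and extend by zero. This gives $\alpha$-motions, for every $\alpha$, whose initial states approach the given one. Theorem \ref{local}(i) applies. \done

\subsection*{Proof of Theorem \ref{settle}}

Let $F$ be the closed-loop flow map over $[0,T]$, a diffeomorphism between open sets, and let $\Pi(x,w):=x$. For $p$ in the set under consideration, $F^j(p)\to p_\infty=(0,w_\infty)$. Since the solution is bounded, $p_\infty$ is a fixed point of $F$, and the solution through it has $x\equiv0$ and $u\equiv0$. Let $J:=DF(p_\infty)$.

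By hypothesis, $A$ has an eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda\ge0$ and either a right eigenvector $v$ with $Cv=0$ or a left eigenvector $v$ with $v^\top B=0$. The variational equation shows that $(v,0)$ is, respectively, a right or a left eigenvector of $J$ for $e^{\lambda T}$.

\step{Unstable limits}
Suppose that $J$ has spectral radius greater than one. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the points whose forward orbits stay in some neighborhood of $p_\infty$ lie on a $C^1$ disc of positive codimension. Countably many such neighborhoods cover all such fixed points, and preimages of null sets under $F$ are null. As in \cite{Lee}, the corresponding points $p$ form a null set.

\step{Other limits}
Suppose that the remaining points do not form a null set. Then, for some $M$ and $\varepsilon>0$, the set $E$ of those with $|\Pi F^j(p)|\le Me^{-10\varepsilon j}$ for all $j$ has positive outer measure. Let $p\in E$ be a density point of $E$. In a suitable norm, $|DF|\le e^\varepsilon$ on a ball around $p_\infty$. For large $j$ and $|\tilde p|=O(e^{-5\varepsilon j})$, induction on $l\le j$ gives $F^l(p+\tilde p)-F^l(p)=O(e^{\varepsilon l}|\tilde p|)$. Summing the propagated Taylor remainders, we get
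\[
F^j(p+\tilde p)-F^j(p)-DF^j(p)\tilde p=O(e^{2\varepsilon j}|\tilde p|^2)=O(e^{-8\varepsilon j}).
\]
By density, we may choose $p+\tilde p\in E$ with $e^{5\varepsilon j}\tilde p$ tending to any given basis vector. Hence
\begin{equation}\label{var}
|\Pi DF^j(p)|=O(e^{-3\varepsilon j}).
\end{equation}

Let $V_c$ and $V_s$ be the spectral subspaces of $J$ for the eigenvalues on and inside the unit circle, with adapted norms. Fix $\rho>0$. Since $DF(F^j(p))\to J$, there is $j_1$ such that, for $j\ge j_1$, these matrices preserve the cone $\{|\nu_s|\le\rho|\nu_c|\}$ and multiply $|\nu_c|$ by at least $e^{-2\varepsilon}$ within it. The image of $V_c$, transported from step $j_1$ to step $j$, is thus a graph over $V_c$ inside the cone. Given $\nu_c\in V_c$, the vector of this graph above $\nu_c$ equals $DF^j(p)\tilde p_j$ with $\tilde p_j=O(e^{2\varepsilon j})$. By \eqref{var}, its image under $\Pi$ tends to zero, so $|\Pi\nu_c|\le\rho|\Pi||\nu_c|$. As $\rho$ is arbitrary, $\Pi V_c=\{0\}$.

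Here $|e^{\lambda T}|=1$. A right eigenvector $(v,0)$ lies in the complexification of $V_c$, which forces $v=0$. A left eigenvector $(v,0)$ annihilates $V_s$, and it annihilates $V_c$ because $\Pi V_c=\{0\}$. Again $v=0$, a contradiction. \done

\section{Three examples}

In each example, the span of $\cO$ contains a global system of coordinates. Thus $\cN=\{0\}$ and condition (c) is void. Assumption \ref{acc} is immediate.

\step{The braking model}
In the coordinates $x_1:=z_1$ and $x_2:=\frac1c\ln(1+cz_2/d)$, system \eqref{abs} is analytic on $\R^2$, with $\dot x_2=x_1$ and controllable linearization. We have $h=z_1$ and $(L_{f_1}-L_{f_0})L_{f_0}h=-az_2$. The state feedback $u=az_1z_2-3\alpha x_1-2\alpha^2x_2$ yields a linear system with poles $-\alpha$ and $-2\alpha$, so every compact set is open-loop regulable at rate $\alpha$. By Theorem \ref{large}, every compact subset of $\{z_2>-d/c\}$ is regulated at any prescribed rate by a smooth time-invariant controller of order eight, with the overshoot property of Theorem \ref{local}(iii). The linearization has an unobservable zero eigenvalue, so Theorem \ref{settle} also applies.

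\step{An unstable hidden mode}
The linearization of $\dot x=x+u^3$, $y=x^2$ is $\dot x=x$, $y=0$. However, $(L_{f_1}-L_{f_0})h=2x$, and the input $u_\eta(t)=-[(1+3\alpha)\eta]^{1/3}e^{-\alpha t}$ gives $x_\eta(t)=\eta e^{-3\alpha t}$. Every compact interval is therefore regulated at any rate.

\step{The nonholonomic integrator}
Consider $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1u_2-x_2u_1$, with $y=x_3$. Here $L_{f_\mu}h=x_1\mu_2-x_2\mu_1$. From $\eta$, first move $(x_1,x_2)$ radially to zero, which leaves $x_3$ unchanged. Then follow the plane curve $(\gamma_1,-\eta_3\gamma_2)$, where $\gamma_1,\gamma_2\in C_c^\infty$ satisfy $\int(\gamma_1\dot\gamma_2-\gamma_2\dot\gamma_1)=1$. This reaches the origin in fixed time, with smooth inputs that depend linearly on $\eta$. Every compact set is therefore regulated at any rate, although Brockett's condition fails and the origin is undetectable for the null input.

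\section{Discussion and Future Work}

For accessible analytic plants, measuring only the output and using a smooth time-invariant controller do not lower the supremum of the rates achievable in open loop under (a)--(c). A uniform rate faster than exponential is impossible, since a smooth flow contracts volume at most exponentially on a compact set.

These are existence results. The set $W$ may be extremely small, the controller uses the exact model, and it leaves the plant uncorrected over longer and longer intervals. We claim no robustness to persistent noise. Some sensitivity is intrinsic: replacing $z_2$ with $z_2-\bar z$ on the right-hand side of \eqref{abs} does not change the input-output behavior, so, for small $\bar z$, any regulator drives $z_2$ to $\bar z$. It remains open how much robustness is compatible with a given rate, whether order two suffices in Theorem \ref{local}, and what replaces Theorem \ref{large} without Assumption \ref{acc}.

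\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{probe}}

We work with the $x_a$-subsystem and omit the index $a$. Let $\mathcal L$ be the set of vector fields obtained from the differences $f_\mu-f_0$ by bracketing any number of times, possibly zero, with fields $f_{\mu'}$. Together with $f_0$, it spans the Lie algebra. Since $f_0(0)=0$, $\mathcal L$ has full rank at the origin. Choose a closed ball $U$, centered at $0$, such that $\mathcal L$ and $d\cO$ have full rank on a neighborhood of the origin using only values in $U$. Choose $\tau$ so that $U$-valued inputs keep the solution from $0$ in a compact part of this neighborhood on $[0,\tau]$. Let $\varrho$ be positive on $(0,\tau)$.

The matrix $G_o$ is singular if and only if a nonzero solution of $\dot\delta=A(t)\delta$ satisfies $C(t)\delta\equiv0$. The matrix $G_c$ is singular if and only if a nonzero solution of $\dot\pi=-A(t)^\top\pi$ satisfies $\pi^\top B(t)=0$ almost everywhere. Fix a starting point in the neighborhood, and consider all piecewise-constant $U$-valued inputs of duration less than a given small bound.

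Suppose that, for some $\delta(0)$, all of them give $C\delta\equiv0$. If $d\varphi(x)\delta=0$ at the end of every such input, then appending a value $\mu$ and differentiating shows the same for $L_{f_\mu}\varphi$. Starting from $\varphi=h_i$, the rank of $d\cO$ gives $\delta(0)=0$.

Suppose that, for some $\pi(0)$, all of them give $\pi^\top B\equiv0$. Appending any $\mu\in U$ shows that $\pi^\top\partial_uf(x,\mu)=0$ at the end of every such input. Hence $\pi^\top(f_\mu-f_0)(x)=0$ there. If $\pi^\top Y(x)=0$ at all these ends, differentiation shows the same for $[f_\mu,Y]$. The rank of $\mathcal L$ gives $\pi(0)=0$.

Thus, as long as the kernel of either Gramian is nontrivial, appending an arbitrarily short input lowers its dimension. At most $r$ concatenations give an input on $[0,\tau]$ with $\det G_o\ne0$, and likewise another with $\det G_c\ne0$. By approximation in $L^1$, both may be taken in $C_c^\infty((0,\tau);U)$. On the segment joining them, both determinants are analytic and not identically zero, so $D\ne0$ at some point $v$ of the segment. Along $\epsilon v$, $D$ is analytic on a neighborhood of $[0,1]$ and nonzero at $\epsilon=1$. This proves the first statement.

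For the second, apply the first to $-f$, which satisfies the same rank conditions, and reverse time. This preserves the nonsingularity of both Gramians. \done

\subsection{Proof of Lemma \ref{ref}}

\subsubsection{Proof of Item (i)}

Apply Lemma \ref{probe} to \eqref{plant} with the whole state as output, and call its time $\tau_0$. For small $\epsilon\ne0$, the linearization along the corresponding solution is controllable. Hence the end-point map has a surjective differential on $C_c^\infty(0,\tau_0)$. The set $\mathcal R$ of states reached from $0$ at time $\tau_0$ by such inputs therefore has interior points arbitrarily near the origin. By hypothesis, there is an $\alpha$-motion $(\bar x,\bar u)$, shifted to $[\tau_0,\infty)$, with $\bar x(\tau_0)\in\operatorname{int}\mathcal R$. Cutting off $\bar u$ on a short initial interval and solving backward, we may also assume that $\bar u=0$ near $\tau_0$.

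Next, take $\tau$, $\varrho$, and $v$ from the second statement of Lemma \ref{probe}, for the actual output. Let $D(\epsilon;\eta,u)$ be the value of $D([0,\tau])$ along the solution with input $u+\epsilon v$ and $x_a(\tau)=\eta$. Some derivative $\partial_\epsilon^ND(0;0,0)$ is nonzero. By continuity, $\partial_\epsilon^ND$ is bounded away from zero when $|\epsilon|$, $|\eta|$, and $\|u\|_\infty$ are at most some $\rho_0>0$. Taking an $N$th finite difference in $\epsilon$, we find $c_1>0$ such that, for all these $\eta$ and $u$,
\begin{equation}\label{remez}
\max_{0\le\epsilon\le\rho}D(\epsilon;\eta,u)\ge c_1\rho^N\qquad\forall\rho\in(0,\rho_0].
\end{equation}

Let $L$ be a Lipschitz constant of $f$ on a ball that contains the unit neighborhood of the range of $(\bar x,\bar u)$. Fix $\nu>\max\{L,\alpha\}$ and a large $j_0$. For $J>j_0$, consider an input
\[
u^J:=\bar u+\sum_{j=j_0}^{J-1}\epsilon_j^J\,v(\cdot-j\tau),\qquad 0\le\epsilon_j^J\le e^{-\nu j\tau},
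\]
and the solution $x^J$ that equals $\bar x$ for $t\ge J\tau$. Whatever the coefficients, Gronwall's inequality in backward time gives
\begin{equation}\label{back}
|x^J(t)-\bar x(t)|\le L\int_t^\infty e^{L(t'-t)}|u^J-\bar u|\,dt'
\le c_2e^{-Lt}e^{-(\nu-L)\max\{t,\,j_0\tau\}},
\end{equation}
with $c_2$ independent of $j_0$ and $J$, as long as the solution stays in the ball. For large $j_0$, this bound ensures three things. The solution does stay in the ball, down to $t=\tau_0$. The point $x^J(\tau_0)$ lies in a fixed compact subset of $\mathcal R$. For $t\ge j_0\tau$, the solution lies in the box of (F2), and $|x_a^J|$, $|\bar u|$, and $e^{-\nu t}$ are at most $\rho_0$.

The point $x^J((j+1)\tau)$ depends only on the coefficients with indices above $j$. Using \eqref{remez} for $j=J-1,\dots,j_0$, in this order, we may therefore choose the coefficients so that $D(I_j)\ge c_1e^{-N\nu j\tau}$. Let $J\to\infty$ along a subsequence on which $x^J(\tau_0)$ and every $\epsilon_j^J$ converge. The limit is a solution that satisfies \eqref{back} and all these lower bounds. Its input is smooth, has bounded derivatives, vanishes near $\tau_0$, and is $O(e^{-\alpha t})$. It starts in $\mathcal R$. Preceding it with a $C_c^\infty(0,\tau_0)$ input that steers $0$ to its starting point gives the required motion.

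\subsubsection{Proof of Item (ii)}

Take $\tau$, $\varrho$, and $v$ from the first statement of Lemma \ref{probe}. For some $N$ and $c_1>0$, we have $D\ge c_1\epsilon^N$ for small $\epsilon>0$. By controllability of $(A,B)$ and the implicit function theorem, the state reached under $\epsilon v$ is returned to the origin at time $2\tau$ by an input of size $O(\epsilon)$ in a fixed finite-dimensional subspace of $C_c^\infty(\tau,2\tau)$. Concatenate these loops with $\epsilon_j=\epsilon_0e^{-2\alpha j\tau}$ and $\epsilon_0$ small. Assumption \ref{fade} holds with $2\tau$ in place of $\tau$ and the same weight. \done

\subsection{Proof of Lemma \ref{track}}

We may assume that $|\phi|<\pi/12$; all estimates are uniform in such $\phi$. Then $\chi(\sin\theta)=1$ on the measurement windows and $\chi(-\sin\theta)=1$ on the actuation windows. In each cycle, $\chi(\cos\theta)=0$ from the start of the former window to the end of the latter. For large $t$, and while $x$ is in the box of (F2), define
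\[
\tilde x:=\Phi^{-1}(x_a-x_a^*),\qquad \zeta:=e^{\sigma t\sin\theta}\xi,\qquad X:=(\tilde x,\zeta).
\]
Since $\frac{d}{dt}(t\sin\theta)=\sin\theta+\omega\cos\theta$, Eqs. \eqref{amp} become
\[
\dot\zeta=-\sigma_e\chi(\cos\theta)\zeta+\ell^\top(y-y^*),\qquad u=u^*+k\zeta .
\]
Therefore
\begin{equation}\label{err}
\dot X=\begin{bmatrix}0&\Phi^{-1}B_ak\\ \ell^\top C_a\Phi&-\sigma_e\chi(\cos\theta)\end{bmatrix}X+R .
\end{equation}
By Taylor's formula and \eqref{growth}, $R=O(e^{3\Gamma t}|X|^2)$ while $e^{\Gamma t}|X|$ is small. Consider a block $[T,3T/2]$, where $T$ is a large power of $3/2$. It consists of $r$ cycles, and on it
\begin{equation}\label{rem}
|X|\le e^{-2\Gamma T}\quad\Longrightarrow\quad|R|\le e^{5\Gamma T}|X|^2 .
\end{equation}

\step{Linear part}
Let $\Psi$ be the transition matrix of \eqref{err} with $R=0$. By \eqref{dual}, a measurement window acts as $\zeta\mapsto\zeta+\mathbf e_i^\top\tilde x$, and an actuation window as $\tilde x\mapsto\tilde x-\mathbf e_i\zeta$. Both maps have norm at most $2$. The transition over part of a window has norm $O(e^{3\Gamma T})$. Outside the windows, $\tilde x$ is constant and $|\zeta|$ does not increase. A subinterval of the block contains at most $2r$ complete windows and two incomplete ones. Hence
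\begin{equation}\label{psi1}
|\Psi(t,t')|\le e^{7\Gamma T},\qquad T\le t'\le t\le3T/2 .
\end{equation}

Let $c_0:=q^{1/24}-1$. Each cycle begins and ends with an interval, of length at least $c_0T$, on which $\chi(\cos\theta)=1$. So $\zeta$ is multiplied by a factor at most $e^{-c_0\sigma_eT}$ before the measurement, and again after the actuation. If these factors were zero, the $i$th cycle would act as
\[
(\tilde x,\zeta)\mapsto(\tilde x-\mathbf e_i\mathbf e_i^\top\tilde x,\,0),
\]
and $r$ consecutive cycles would give the zero map. Since $\Psi(3T/2,T)$ is a fixed polynomial in the factors,
\begin{equation}\label{psi2}
|\Psi(3T/2,T)|=O(e^{-c_0\sigma_eT}).
\end{equation}

\step{Nonlinear terms}
Set $\beta:=60\Gamma+2\alpha$ and $\sigma_e:=\beta/c_0$. Suppose that $|X(T)|\le e^{-\beta T}$. As long as $|X|\le2e^{(7\Gamma-\beta)T}$, \eqref{rem} and \eqref{psi1} bound the contribution of $R$ to the variation-of-constants formula by
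\[
\tfrac T2\,e^{7\Gamma T}e^{5\Gamma T}\cdot4e^{(14\Gamma-2\beta)T}=2Te^{(26\Gamma-2\beta)T}\le\tfrac12e^{-3\beta T/2}.
\]
The linear term is at most $e^{(7\Gamma-\beta)T}$, so the bound on $|X|$ persists over the block. Then \eqref{psi2} gives $|X(3T/2)|\le e^{-3\beta T/2}$, and the argument repeats on the next block. Since each block starts no earlier than $2t/3$ for any $t$ in it, we obtain $|X(t)|\le2e^{-(35\Gamma+\alpha)t}$ for all $t\ge T$. By \eqref{growth} and $\sigma=4\Gamma$, for large $T$,
\begin{equation}\label{fast}
|x_a-x_a^*|+|u-u^*|+|\xi|\le e^{-(\alpha+\Gamma)t}\qquad\forall t\ge T,
\end{equation}
as long as $x$ stays in the box.

\step{Hidden part}
Choose $\alpha_1$ with $\alpha<\alpha_1<\min\{\alpha+\Gamma,-\lambda_\cN\}$. By \eqref{dec} and \eqref{fast}, $\tilde x_b:=x_b-x_b^*$ satisfies
\[
\dot{\tilde x}_b=(A_b+\Delta(t))\tilde x_b+O(e^{-(\alpha+\Gamma)t}).
\]
While both solutions and both inputs stay in a sufficiently small neighborhood of zero, $A_b+\Delta$ contracts a fixed quadratic norm at rate $\alpha_1$. Hence $|\tilde x_b(T)|\le e^{-\alpha_1T}$ implies $|\tilde x_b(t)|\le c_3e^{-\alpha_1t}$, with $c_3$ independent of $T$. For large $T$, this bound and \eqref{fast} prevent the solution from leaving that neighborhood. Both therefore hold for all $t\ge T$.

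Given $t_o$ and $\varepsilon$, take $T>t_o$ so large that these bounds imply the inequality of the lemma for $t\ge T$. By continuous dependence, all solutions that start close enough to $(x^*(t_o),w^*(t_o))$ satisfy that inequality up to time $T$, as well as the conditions on $\phi$, $X(T)$, and $\tilde x_b(T)$. The clock is bounded because $s$ is positive and decreasing. \done

\end{document}
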